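# Worst Case Time Responses of SISO Control Systems with Uncertain Poles and Zeros: The Cost of Tight Majorization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of removing the conservatism from time domain constraints on a SISO loop whose plant has $n$ gains, poles and zeros varying independently in intervals and rectangles. It is assumed that the uncertain roots have damping ratios bounded away from zero, that each moves by at most a fixed multiple of its distance from the imaginary axis, and that the sensitivity is bounded. It is shown that the worst case response to a trigonometric polynomial is majorized, with normalized error $\varepsilon$, by a longest path in a compensator-independent graph of size $(n/\varepsilon)^{O(\log(n/\varepsilon))}$. The same holds for the step response of a stable system with a strictly proper prefilter and no unstructured uncertainty. Under the Exponential Time Hypothesis, no algorithm improves the order of this exponent, even when only real zeros are uncertain.

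## 1. Introduction

In [P1], Polak and Stimler made worst case design tractable by replacing each performance inequality with a simpler, more stringent one, called a majorization. Their plant is a product of factors with independently uncertain roots, multiplied by a perturbation of bounded magnitude and phase. For time domain constraints they expanded the input in a Fourier series and maximized each harmonic separately. They warned that this can be very conservative, since it lets the plant parameters change from one harmonic to the next.

We ask what it costs to keep the same plant at all harmonics. At a single frequency the factors can be combined one at a time on a planar grid [G4], and the boundary of the resulting value set is well understood [F1]. Time domain bounds derived from such sets, as in [P1, P2], lose the coupling between frequencies. To our knowledge, the only general guarantee for the coupled problem has been exponential in the number $n$ of parameters, by subdivision of the parameter box. Robustness problems with real parameters are often NP-hard [B1, B2], even to approximate [C1], so one might expect nothing better. Those reductions, however, use matrix structures that a single cascade of factors does not offer.

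We show that, for fixed bounds on damping and relative tolerance, normalized accuracy $\varepsilon$ can be reached in time $2^{O(\log^2(n/\varepsilon))}$, up to a factor polynomial in the data. We also show that, under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced to $o(\log^2(n/\varepsilon))$. Under ETH, therefore, tight time domain majorization is strictly harder than its single frequency counterpart, although it is far cheaper than a search of the box.

The upper bound draws on several known ideas: the trimming of dynamic programs [I1], multipole expansions [G3], and two-way scanning by a bimachine [S1]. The closest earlier result that we know is the quasi-polynomial cover, by moment matching, of sums of Bernoulli variables [D1]. Its analog here is a short list of test plants when all roots lie in one bounded interval. No short list exists when the roots are spread over many decades (Remark 3.1), and we use a graph instead.

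The lower bound is related to the NP-hardness of subset sum with several prescribed moments [G1], where the numbers have polynomially many digits. We must encode $m$ binary decisions using only $O(\sqrt m)$ digits of accuracy. We group the vertices of a graph much as in [C2]. The main new step is to make the groups communicate through a single polynomial, by using its periodicity modulo many primes at once.

In Section 2 we formulate the problem and state the results. In Section 3 we construct the majorization. In Section 4 we prove the lower bound. Two auxiliary estimates are given in the appendices.

### Notation

The superscript $*$ denotes complex conjugation, and $\log$ is to base 2.

$\Delta$ denotes the forward difference operator.

For nonzero $p,p'\in\mathbb C$, $\operatorname{dist}(p,p')\triangleq\min\{|u| : e^u=p/p'\}$. This metric is invariant under multiplication. For $0<\theta\le 1/2$,

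$$\operatorname{dist}(p,p')\le\theta\ \Rightarrow\ |p/p'-1|\le2\theta,\qquad |p/p'-1|\le\theta\ \Rightarrow\ \operatorname{dist}(p,p')\le2\theta. \tag{1.1}$$

## 2. Problem Formulation

### 2.1. The Plant and the Responses

The plant is $P_0(s,\alpha)\ell(s)$, where

$$P_0(s,\alpha)=P_*(s)f(s,\alpha),\qquad f(s,\alpha)=\prod_{i=1}^n f_i(s,\alpha^i),\qquad \alpha\in A=A^1\times\dots\times A^n. \tag{2.1}$$

Here $P_*$ is a fixed real rational function. Each $f_i$ is of one of two kinds:

(a) a gain $\alpha^i$ or a factor $(s+\alpha^i)^{\pm1}$, with $A^i$ a compact real interval;

(b) a factor $[(s+\alpha^i)(s+\alpha^{i*})]^{\pm1}$, with $A^i\subset\mathbb C$ a compact rectangle with sides parallel to the axes.

**Assumption 2.1.** There are $\zeta\in(0,1]$ and $\tau\ge1$ such that, for all $i$ and all $z\in A^i$,

$$|\operatorname{Re}z|\ge\zeta|z|>0,\qquad \operatorname{diam}A^i\le\tau|\operatorname{Re}z|.$$

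The roots may lie in either half plane and may be spread over any number of decades. With compensator $C$, prefilter $F$ and design vector $x$, the closed loop transfer function is

$$H(x,s,\alpha,\ell)=F(x,s)\frac{P_0(s,\alpha)\,\ell\, C(x,s)}{1+P_0(s,\alpha)\,\ell\, C(x,s)}. \tag{2.2}$$

We consider two responses.

**(i) Periodic response.** This is the Fourier sum of [P1, Section 3.5]:

$$y=\operatorname{Re}\sum_{h=0}^N r_h\,H(x,jh\omega_0,\alpha,\ell_h)\,e^{jh\omega_0t},\qquad N\ge1. \tag{2.3}$$

The numbers $\ell_h$ vary independently, each between given phase bounds and given positive magnitude bounds.

**(ii) Step response.** Here $\ell\equiv1$, $F$ is stable and strictly proper, and the loop is stable for every $\alpha\in A$. Then

$$y=\frac2\pi\int_0^\infty \operatorname{Re}H(x,j\omega,\alpha,1)\,\frac{\sin\omega t}{\omega}\,d\omega. \tag{2.4}$$

Both have the form $y=\int\operatorname{Re}[g(t,\omega)H]\,d\mu(\omega)$, with $\mu$ a measure on $[0,\infty)$. Let $\psi(x,t)$ be the maximum of $y$ over $\alpha\in A$ and the admissible $\ell$. An upper envelope constraint is a bound on $\psi$. Lower envelopes are treated by a change of sign.

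**Assumption 2.2.** For the pairs $(x,t)$ under consideration there are constants $M$ and $\Lambda$ such that $|1+P_0\ell C|^{-1}\le M$ on the support of $\mu$, for all admissible $\alpha$ and $\ell$, and

$$M(1+M)\int|g(t,\omega)F(x,j\omega)|\,d\mu(\omega)\le\Lambda .$$

The first condition is an ordinary frequency domain constraint. The constant $\Lambda$ fixes the scale of the input.

### 2.2. Statement of Results

For $0<\varepsilon\le1/2$, let

$$\mathcal N\triangleq (n/\varepsilon)^{\,c_\tau\log(2/\zeta)\,\log(n/\varepsilon)},$$

where $c_\tau$ denotes a sufficiently large constant depending only on $\tau$. A *path* in a graph with layers $0,\dots,n$ has one vertex in each layer.

**Theorem 2.1.** Suppose that Assumption 2.1 holds. There exist a partition of $[0,\infty)$ into bands $\Omega_0,\dots,\Omega_n$ and a graph with layers $0,\dots,n$ and at most $\mathcal N$ vertices $v$, labelled by parameters $\alpha_v\in A$, with the following property. Give a vertex $v$ in layer $m$ the weight

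$$w_v(x,t)=\int_{\Omega_m}\max_\ell\operatorname{Re}[g(t,\omega)H(x,j\omega,\alpha_v,\ell)]\,d\mu(\omega), \tag{2.5}$$

and let $\bar\psi(x,t)$ be $\varepsilon\Lambda/2$ plus the largest weight of a path. Then, whenever Assumption 2.2 holds,

$$\psi(x,t)\le\bar\psi(x,t)\le\psi(x,t)+\varepsilon\Lambda. \tag{2.6}$$

The bands and the graph depend only on $f$, $A$ and $\varepsilon$.

Since $\bar\psi$ is a finite maximum of finite sums, it is locally Lipschitz wherever the weights are. This is the regularity required in [P1].

To state complexity results, we take all data to have rational real and imaginary parts, and scale the input so that $\Lambda=1$.

- **Problem F** is to compute $\psi(x,t)$ to within $\varepsilon$ for the response (2.3), given $x$, $t$, $M$ and system data that satisfy Assumptions 2.1 and 2.2.
- **Problem S** is the same for (2.4). To permit quadrature, its data also include an integer $B$, in unary, such that $0\le t\le B$, $|H|\le B/(1+\omega)$ and $|\partial H/\partial\omega|\le B$ for all $\omega\ge0$ and $\alpha\in A$.

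We write $\mathrm{poly}$ for a polynomial in the length of the data.

**Theorem 2.2.** Problems F and S can be solved deterministically in time $\mathcal N\cdot\mathrm{poly}$. For Problem F, the factor $\log(2/\zeta)$ in $\mathcal N$ may be replaced by $\log(2N)$.

ETH [I2] asserts that, for some $c>0$, 3-SAT in $m$ variables cannot be decided in time $2^{cm}\cdot\mathrm{poly}$.

**Theorem 2.3.** If ETH holds, there is a $c_*>0$ such that neither Problem F nor Problem S can be solved deterministically in time

$$2^{\,c_*(n+\log^2(1/\varepsilon))}\cdot\mathrm{poly}.$$

Unconditionally, both problems are NP-hard when $\varepsilon$ is written in binary. Both statements remain true under all of the following restrictions: $\ell\equiv1$, $C\equiv1$, $\zeta=\tau=1$, $M=2$, the uncertain factors are real zeros with $A^i\subset[1,4]$, and the poles of the feedback loop lie in $\operatorname{Re}s<-1$ for every $\alpha$.

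Since $\log^2(n/\varepsilon)=O(n+\log^2(1/\varepsilon))$, the exponents in Theorems 2.2 and 2.3 match up to a constant factor when $\zeta$ and $\tau$ are fixed.

## 3. Majorization of Time Domain Constraints by Longest Paths

Fix a corner $\alpha_0^i$ of each $A^i$, put $\nu_i=|\alpha_0^i|$, and number the factors so that $\nu_1\le\dots\le\nu_n$. Let $\beta_i=\min_{z\in A^i}|\operatorname{Re}z|$, so that $\operatorname{diam}A^i\le\tau\beta_i$. Integrating the logarithmic derivative along a segment in $A^i$ gives

$$\operatorname{dist}(f_i(j\omega,z),f_i(j\omega,z'))\le 2|z-z'|/\beta_i\qquad\forall\,z,z'\in A^i,\ \forall\,\omega\ge0. \tag{3.1}$$

For a set $I$ of indices, write $f_I=\prod_{i\in I}f_i$.

### 3.1. A Counting Result

We first show that the factors on one side of a frequency can affect the other side in only a few distinguishable ways.

**Lemma 3.1.** Let $0<\theta\le1/2$. Let either $I=\{1,\dots,m\}$ and $J=[\nu_m,\infty)$, or $I=\{m,\dots,n\}$ and $J=[0,\nu_m]$. Then $\prod_{i\in I}A^i$ can be divided into at most $(n/\theta)^{c_\tau\log(2/\zeta)\log(n/\theta)}$ classes such that any $a,a'$ in the same class satisfy

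$$\operatorname{dist}(f_I(j\omega,a),f_I(j\omega,a'))\le\theta/2\qquad\forall\,\omega\in J.$$

**Proof.** Put $\nu=\nu_m$. Let $w$ be a possible zero or pole of $f_i$, $i\in I$, and let $\omega\in J$. The distance from $j\omega$ to the line through $0$ and $w$ is at least $\zeta\omega$. Hence $|j\omega-w|\ge\zeta\omega$. Since $\nu$ lies between $\nu_i$ and $\omega$,

$$|\omega-\nu|\le|\omega-\nu_i|\le\big|\omega-|w|\big|+\tau|\operatorname{Re}w|\le(1+\tau)|j\omega-w|.$$

Combining these two inequalities with $\zeta\nu\le\zeta\omega+|\omega-\nu|$, we obtain

$$|j\omega-w|\ge\rho(\omega)\triangleq\frac{\zeta\nu+|\omega-\nu|}{5\tau}. \tag{3.2}$$

Starting at $\nu$, move into $J$, taking from each point $\omega'$ a step of length $\rho(\omega')/2$. Each step multiplies $\rho$ by $1+1/(10\tau)$. Thus $J\cap[0,4\tau\nu]$ is covered by $O(\tau\log(5\tau/\zeta))$ intervals.

On the interval starting at $\omega'$, put $\upsilon=(\omega-\omega')/\rho(\omega')$, so that $|\upsilon|\le1/2$. Then

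$$j\omega-w=(j\omega'-w)\Big(1+\frac{j\rho(\omega')}{j\omega'-w}\,\upsilon\Big),$$

and the coefficient of $\upsilon$ has modulus at most 1, by (3.2). Expanding the logarithms, and using (3.1) for the constant term, we get

$$f_I(j\omega,a)=E(\omega)\exp\sum_{k\ge0}u_k(a)\upsilon^k,\qquad |u_k(a)|\le2n\tau, \tag{3.3}$$

where $E$ does not depend on $a$.

When $J=[\nu,\infty)$, the interval $\omega\ge4\tau\nu$ remains. In this case $|w|\le(1+\tau)\nu\le2\tau\nu$. Writing $j\omega-w=j\omega(1-w/(j\omega))$, we again obtain (3.3), now with $\upsilon=2\tau\nu/\omega\le1/2$.

Let $k_0=\lceil\log(16n\tau/\theta)\rceil$, and tile $\mathbb C$ with squares of side $\theta/16$. Classify $a$ by the squares that contain $u_0(a),\dots,u_{k_0}(a)$, on all the intervals. Within a class, the exponents in (3.3) differ by at most

$$2\sqrt2\,\theta/16+4n\tau2^{-k_0}\le\theta/2.$$

Each interval contributes a factor $(O(n\tau/\theta))^{2(k_0+1)}$ to the number of classes, which gives the stated bound. □

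### 3.2. Construction of the Graph

Let $\Omega_m=[\nu_m,\nu_{m+1})$, with $\nu_0=0$ and $\nu_{n+1}=\infty$. Given $0<\eta\le1/2$, we say that a path $(v_0,\dots,v_n)$ *matches* $\alpha\in A$ if

$$\operatorname{dist}(f(j\omega,\alpha),f(j\omega,\alpha_{v_m}))\le\eta\qquad\forall\,\omega\in\Omega_m,\ m=0,\dots,n.$$

**Proposition 3.2.** There is a labelled graph with at most $(n/\eta)^{c_\tau\log(2/\zeta)\log(n/\eta)}$ vertices in which every $\alpha\in A$ is matched by a path and every path matches some $\alpha\in A$. For rational data, it can be built in time polynomial in this bound and in the length of the data.

**Proof.** Let $\theta=\eta/(4n)$. Choose a grid $\hat A^i\subset A^i$ of $O((\tau/\theta)^2)$ points that comes within $\theta\beta_i$ of every point of $A^i$. By (3.1), rounding $\alpha$ to these grids moves $f(j\omega,\alpha)$ a distance of at most $\eta/2$.

*Forward pass.* Let $\mathcal X_0$ consist of the empty tuple. For $m=1,\dots,n$, put $I=\{1,\dots,m\}$ and examine the tuples $a\in\mathcal X_{m-1}\times\hat A^m$ in turn. If a tuple $a'$ already placed in $\mathcal X_m$ satisfies

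$$|f_I(j\omega,a)/f_I(j\omega,a')-1|\le\theta \tag{3.4}$$

for all $\omega\ge\nu_m$, set $\pi_m(a)=a'$. Otherwise place $a$ in $\mathcal X_m$ and set $\pi_m(a)=a$.

*Backward pass.* Let $\mathcal Y_n$ consist of the empty tuple. For $m=n,\dots,1$, apply the same procedure to $\hat A^m\times\mathcal Y_m$, with $I=\{m,\dots,n\}$ and with (3.4) tested on $[0,\nu_m]$. This produces a set $\mathcal Y_{m-1}$ and a map $\pi'_m:\hat A^m\times\mathcal Y_m\to\mathcal Y_{m-1}$.

By (1.1), two tuples kept at the same stage lie in different classes of Lemma 3.1. This bounds $|\mathcal X_m|$ and $|\mathcal Y_m|$. Each test (3.4) asks whether a polynomial in $\omega^2$ with rational coefficients is nonnegative on an interval with rational or infinite endpoints. It takes polynomial time.

Layer $m$ of the graph is $\mathcal X_m\times\mathcal Y_m$. The label of $(a,b)$ is the concatenation of $a$ and $b$. Join $(a,b)$ in layer $m-1$ to $(a',b')$ in layer $m$ if, for some $z\in\hat A^m$,

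$$a'=\pi_m(a,z),\qquad b=\pi'_m(z,b').$$

A grid vector $\gamma$ generates a path through the recursions $a_m=\pi_m(a_{m-1},\gamma^m)$ and $b_{m-1}=\pi'_m(\gamma^m,b_m)$. Conversely, every path is generated in this way, because $\mathcal X_0$ and $\mathcal Y_n$ are singletons.

The intervals $[\nu_m,\infty)$ decrease with $m$. Hence, by induction and (1.1), the products of the first $m$ factors at $a_m$ and at $\gamma$ are within distance $2m\theta$ on $[\nu_m,\infty)$. Similarly, the products of the remaining factors at $b_m$ and at $\gamma$ are within distance $2(n-m)\theta$ on $[0,\nu_{m+1})$. On $\Omega_m$ the total is at most $2n\theta=\eta/2$. Adding the rounding error completes the proof. □

### 3.3. Accuracy and Cost

**Proof of Theorem 2.1.** Let $L$ and $L'$ be the loop gains for $\alpha,\alpha'\in A$, at the same frequency and with the same $\ell$. Then

$$H-H'=F\cdot\Big(\frac{f(j\omega,\alpha)}{f(j\omega,\alpha')}-1\Big)\cdot\frac{L'}{1+L'}\cdot\frac1{1+L}. \tag{3.5}$$

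If the two values of $f$ are within distance $\eta$, then $|H-H'|\le2\eta M(1+M)|F|$. For fixed $\alpha$, the maximization over $\ell$ is carried out frequency by frequency. Hence the weight of a path that matches $\alpha$ differs from $\max_\ell y$ at $\alpha$ by at most $2\eta\Lambda$. By Proposition 3.2, the largest weight of a path is within $2\eta\Lambda$ of $\psi$. Taking $\eta=\varepsilon/4$ gives (2.6). □

**Proof of Theorem 2.2.** Take $\eta=\varepsilon/8$. A longest path is found by dynamic programming over the layers. It therefore suffices to evaluate the weights with total error at most $\varepsilon/2$ along any path.

For Problem F, restrict each $\ell_h$ to a grid of mesh $\eta$ in natural log magnitude and phase. The identity (3.5), with the ratio of the two values of $\ell_h$ in place of the ratio of the values of $f$, shows that this costs at most $2\eta$ in total. The remaining arithmetic needs polynomially many digits.

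For Problem S, the integrand in (2.4) is bounded by $B^2$, has derivative $O(B^3)$, and has a tail beyond $\omega'$ of size $O(B/\omega')$. Riemann sums with $(nB/\varepsilon)^{O(1)}$ terms therefore suffice.

Finally, in Problem F the tests (3.4) are needed only at the harmonics. Thus only those intervals in Lemma 3.1 that contain a harmonic have to be counted. The values of $\rho$ at the harmonics in $J$ form an arithmetic progression of at most $N+1$ positive terms. All but the smallest are within a factor $N$ of one another. Since $\rho$ grows geometrically from interval to interval, $O(\tau\log(2N))$ intervals suffice. □

**Remark 3.1.** A short list of plants cannot replace the graph in Proposition 3.2. Take zeros with $A^i=[100^i,2\cdot100^i]$, and two vertices of $A$ that differ in coordinate $i$. At $\omega=100^i$, factor $i$ contributes a phase difference of $\pi/4-\arctan\frac12\approx0.322$, and the other factors together contribute less than $0.021$. A list that approximates every plant to distance $0.1$, uniformly in frequency, therefore has at least $2^n$ members.

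**Remark 3.2.** If (3.4) is tested at one frequency only, the forward pass keeps $O((n\tau/\theta)^2)$ tuples. It then approximates the value set in time polynomial in $n/\varepsilon$, essentially as in [G4].

## 4. Optimality of the Majorization

We reduce from 3-colorability of a graph $\Gamma$ with $m$ vertices and maximum degree four. This problem is NP-complete [G2]. Under ETH there is a $c>0$ for which it cannot be solved in time $2^{cm}\cdot\mathrm{poly}$ [C2, Lemma 1]. We assume throughout that $m$ is sufficiently large. All implied constants in this section are absolute.

### 4.1. Encoding a Graph in One Polynomial

We need two arithmetic facts. The first is classical. If a polynomial $\phi$ of degree less than $k$ takes integer values at $0,\dots,k-1$, then

$$\phi(c)=\sum_{i<k}\Delta^i\phi(0)\binom ci$$

is an integer for every integer $c$. For integers $c\ge0$ and primes $p>k$, this formula gives

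$$|\phi(c)|\le3^c\max_{0\le a<k}|\phi(a)|,\qquad \phi(c+p)\equiv\phi(c)\pmod p. \tag{4.1}$$

The congruence holds because $i!$ is invertible modulo $p$. The second fact is proved in Appendix 1.

**Lemma 4.1.** There is a constant $c_0$ with the following property. For all large $k$, one can find in time $k^{O(1)}$ a set $\mathcal D$ containing all but at most $k/100$ of the even numbers in $[2,k/2]$, and for each $d\in\mathcal D$ a pair of primes $p(d),\,p(d)+d\in(k,3k]$, such that no prime belongs to more than $\lceil c_0\log k\rceil$ of these pairs.

**Proposition 4.2.** From $\Gamma$ one can compute in polynomial time:

(a) an integer $K=O(\sqrt m)$, and $n=O(m)$ Boolean variables $\xi_i$, divided into blocks $0,\dots,K-1$;

(b) for each block $c$, an affine form $W_c$ in the variables of that block, with integer coefficients of modulus $2^{O(K)}$;

(c) rational numbers $\mu_0,\dots,\mu_{2K-1}\in[0,1]$.

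These have the following property. Let $W$ be the polynomial of degree less than $K$ with $W(c)=W_c(\xi)$ for $0\le c<K$, and let

$$\Phi=\sum_{c=0}^{2K-1}\mu_cW(c)^2. \tag{4.2}$$

Then $\min_\xi\Phi\le1/4$ if $\Gamma$ is 3-colorable, and $\min_\xi\Phi\ge1$ otherwise.

**Proof.** Let $\lambda=\lceil\sqrt m\rceil$, $k=200\lambda$ and $K=4k$. We call the integers $0,\dots,K-1$ *nodes*.

*(i) Placement.* We place the vertices of $\Gamma$, one at a time, on the $50\lambda$ even nodes in $[0,k/2)$. A node $b$ is forbidden for a new vertex if it already holds $\lambda$ vertices. It is also forbidden if some neighbor of the new vertex has been placed at a node $a$ for which $|a-b|\notin\mathcal D$, or for which an edge of $\Gamma$ already runs between $a$ and $b$.

The first rule excludes at most $\lambda$ nodes. Each neighbor excludes at most $1+4\lambda$ nodes through $\mathcal D$, and at most $4\lambda$ through existing edges. The total is at most $33\lambda+4<50\lambda$, so the placement succeeds. Edges between a given pair of nodes are all created at a single step, so there are at most four of them.

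*(ii) Channels.* A *channel* is a pair $(a,p)$, where $0\le a<k$ and $p\in(k,3k]$ is prime. Its ends are the nodes $a$ and $a+p$. Since $a<k<a+p$, a node is an end of at most one channel with a given prime. Let $\mathcal P_c$ be the set of primes of the channels with an end at $c$.

Consider an edge of $\Gamma$ with ends placed at $a>b$, and let $d=a-b\in\mathcal D$. The channels $(a,p(d))$ and $(b,p(d)+d)$ meet at the node $a+p(d)$. We reserve three bits in each of these two channels for the edge.

By Lemma 4.1, the prime of a channel belongs to at most $\lceil c_0\log k\rceil$ pairs. Each such pair determines the node at the other end of the edge. Hence a channel carries at most $12\lceil c_0\log k\rceil$ bits. These fit into a constant number $R$ of words of $\lfloor\log k\rfloor$ bits each.

*(iii) Variables and local equations.* Block $c$ consists of the following bits:

- its own copies $X_{c,p,l}\in[0,k)$ of the words of its channels, for $p\in\mathcal P_c$ and $0\le l<R$;
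- three color bits for each vertex placed at $c$;
- three slack bits for each edge whose channels meet at $c$;
- the bits of integers $Y_{c,l}\in[-2^{k_1},2^{k_1})$, for $0\le l<R$, where $k_1=O(k)$ is fixed below.

Since there are $O(k/\log k)$ primes up to $3k$, a block has $O(k)$ bits. Thus $n=O(k^2)=O(m)$.

We impose three kinds of equations, each within a single block. The color bits of a vertex sum to 1. The three channel bits reserved for an edge at a vertex equal the color bits of that vertex. At the meeting node of an edge, for each color, the two corresponding channel bits and a slack bit sum to 1. Clearly, $\Gamma$ is 3-colorable if and only if these equations can be satisfied with the two copies of every word equal.

Block $c$ has $O(k)$ equations, with integer residuals of modulus at most 2. Let $E_c$ be the sum of these residuals with weights $1,3,3^2,\dots$. Then $E_c=0$ if and only if every residual vanishes, since the first nonzero residual is not divisible by 3.

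*(iv) The forms.* Let $\Pi_c$ be the product of the primes in $\mathcal P_c$. By the standard bound on the product of the primes up to $3k$, $\Pi_c\le4^{3k}$. Choose $e_{c,p}\in[0,\Pi_c)$ congruent to 1 modulo $p$ and to 0 modulo the other primes of $\mathcal P_c$. Put

$$V_{c,l}=\sum_{p\in\mathcal P_c}e_{c,p}X_{c,p,l}+\Pi_cY_{c,l}, \tag{4.3}$$

so that $V_{c,l}\equiv X_{c,p,l}\pmod p$. The sum in (4.3) is at most $V_*=3k^24^{3k}$. We choose $k_1=O(k)$ with $2^{k_1}>(3^K+1)V_*$.

Choose an integer $B_1=2^{O(k)}$ exceeding $2^k|V_{c,l}|$ for all $c,l,\xi$, and put $V_c=\sum_{l<R}B_1^lV_{c,l}$. Choose an integer $B_2=2^{O(k)}$ exceeding $4K|V_c|$ for all $c,\xi$. The polynomial

$$Z(c)=\binom{7k-1-c}{3k}$$

has degree $3k$, vanishes at $4k,\dots,7k-1$, and is a positive integer of size $2^{O(k)}$ at each node. Define

$$W_c=Z(c)(V_c+B_2E_c),\qquad \Phi=\sum_{c=0}^{K-1}\frac{4W(c)^2}{B_2^2Z(c)^2}+\sum_{c=4k}^{7k-1}W(c)^2. \tag{4.4}$$

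This has the form (4.2). Since $R$ is constant, the coefficients of $W_c$ have modulus $2^{O(K)}$.

*(v) Suppose that $\Gamma$ is 3-colorable.* Satisfy the local equations with equal copies, and set $Y_{a,l}=0$ for $a<k$. Let $\phi_l$ be the polynomial of degree less than $k$ with $\phi_l(a)=V_{a,l}$ for $0\le a<k$. By (4.1), $|\phi_l(c)|\le3^KV_*$ at every node, and for every channel

$$\phi_l(a+p)\equiv\phi_l(a)\equiv X_{a,p,l}=X_{a+p,p,l}\pmod p.$$

Hence the remaining $Y_{c,l}$ can be chosen so that $V_{c,l}=\phi_l(c)$ at every node. Then $W=Z\sum_lB_1^l\phi_l$, because both sides have degree less than $K$. The second sum in (4.4) vanishes, and the first is at most $1/4$.

*(vi) Suppose that $\Phi<1$.* The first sum in (4.4) gives $|V_c+B_2E_c|<B_2/2$, so every $E_c$ is zero. Since $W$ is integer valued, the second sum vanishes. Thus $Z$ divides $W$, and $c\mapsto V_c$ is a polynomial of degree less than $k$. Taking differences in $c$, we get

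$$\sum_{l<R}B_1^l\,\Delta^kV_{c,l}=0\qquad(0\le c<K-k).$$

Each $\Delta^kV_{c,l}$ is an integer of modulus less than $B_1$, so each is zero. Therefore every sequence $c\mapsto V_{c,l}$ is a polynomial of degree less than $k$. By (4.1) and (4.3), the two copies of a word on a channel $(a,p)$ are congruent modulo $p$. Both lie in $[0,p)$, so they are equal. Hence $\Gamma$ is 3-colorable. □

### 4.2. Realization by a Plant with Real Zeros

Discard any variable whose coefficient in its form $W_c$ is zero. Put $\chi_i=2\xi_i-1$, and now let $\chi$ range over the cube $[-1,1]^n$. Write $W=W^0+W^1$, with $W^0$ independent of $\chi$ and $W^1$ linear in $\chi$. Let $c(i)$ be the block of variable $i$, and let $e_i$ be the coefficient of $\chi_i$ in $W_{c(i)}$. Define

$$z_c=2+\frac cK,\qquad Q(s)=\prod_{c=0}^{K-1}(s+z_c),\qquad b_i=\frac{e_i}{Q'(-z_{c(i)})}.$$

For $0\le c<K$,

$$(2e)^{-K}\le|Q'(-z_c)|=\frac{c!\,(K-1-c)!}{K^{K-1}}\le1. \tag{4.5}$$

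Hence $1/2\le|b_i|\le2^{O(K)}$. By (4.1), the coefficients of the forms $W(c)$, $c<2K$, have modulus $2^{O(K)}$. We can therefore choose an integer $\kappa=2^{O(K)}$ for which

$$\Psi(\chi)=-\Phi+\kappa\sum_ib_i^2(\chi_i^2-1)$$

is convex in each coordinate. Its maximum over the cube is attained at a vertex, so that

$$\max\Psi\ge-1/4\ \text{ if $\Gamma$ is 3-colorable},\qquad \max\Psi\le-1\ \text{ otherwise}. \tag{4.6}$$

Let $0<\delta\le1$ satisfy $\vartheta\triangleq\delta\sum_i|b_i|\le1/2$. Put $D(s)=(s+3)^{2K}$ and $G=D+1$. We take $C\equiv1$, $\ell\equiv1$ and

$$P_0(s,\alpha)=\frac1{D(s)}\prod_{i=1}^n\frac{s+\alpha^i}{s+z_{c(i)}}\triangleq\frac{1+v(s)}{D(s)},\qquad \alpha^i=z_{c(i)}+\delta b_i\chi_i. \tag{4.7}$$

On $\operatorname{Re}s\ge-1$ we have $|v|\le e^\vartheta-1\le2\vartheta\le1$ and $|D|\ge4$. Hence $|P_0|\le1/2$ there, and all the restrictions in Theorem 2.3 are met. The function $T=P_0/(1+P_0)$ is analytic and bounded by 1 on that half plane.

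**Proposition 4.3.** Let the points $s_h$ be either $jh/(2K)$ for $|h|\le2K$, or $-h/(8K)$ for $1\le h\le4K$. One can compute in polynomial time a rational $\delta\ge2^{-O(K)}$, a rational $y_0$, and coefficients $r_h$ with rational real and imaginary parts, such that $\sum|r_h|\le2^{O(K)}$ and

$$\Big|\operatorname{Re}\sum_hr_hT(s_h)-y_0-\delta^2\Psi(\chi)\Big|\le\frac{\delta^2}8\qquad\forall\,\chi\in[-1,1]^n. \tag{4.8}$$

For the second set of points, the $r_h$ are real.

**Proof.** In this proof, implied constants do not depend on $\delta$. Let

$$u_1=\sum_i\frac{\delta b_i\chi_i}{s+z_{c(i)}},\qquad u_2=\sum_i\frac{(\delta b_i\chi_i)^2}{(s+z_{c(i)})^2}.$$

On $\operatorname{Re}s\ge-1$, expanding the product in (4.7) gives

$$v=u_1+\tfrac12(u_1^2-u_2)+O(\vartheta^3),\qquad v^2=u_1^2+O(\vartheta^3).$$

Define the real polynomials

$$U_1=Q^2\big[u_1+\tfrac12(u_1^2-u_2)\big],\qquad U_2=Q^2u_1^2,\qquad \Theta=GU_1-U_2.$$

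The first two have degree less than $2K$, and $\Theta$ has degree less than $4K$. Since $T=(1+v)/(G+v)$,

$$\frac{G^3}{D}\Big(T-\frac1G\Big)=Gv-v^2+\frac{v^3}{G+v}.$$

Also $|s_h|\le1$ and $|G+v|\ge1$ at $s_h$. Consequently,

$$\Big|\Theta(s_h)-\Big[\frac{Q^2G^3}{D}\Big(T-\frac1G\Big)\Big](s_h)\Big|\le2^{O(K)}\delta^3. \tag{4.9}$$

We next recover $\Psi$ from $\Theta$ by linear operations. Since $\deg G=2K$, division of $\Theta$ by $G$ gives the quotient $U_1$ and the remainder $-U_2$. The partial fraction expansion of

$$(U_1-\tfrac12U_2)/Q^2=u_1-\tfrac12u_2$$

then gives the coefficients of $u_1$ and $u_2$ separately. Those of $u_2$ sum to $\delta^2\sum b_i^2\chi_i^2$.

By the choice of the $b_i$, we have $(Qu_1)(-z_c)=\delta W^1(c)$ for $0\le c<K$. Both sides are polynomials in $c$ of degree less than $K$, so the identity holds for every $c$. Thus

$$\delta^2\Phi=\sum_{c<2K}\mu_c\big[\delta^2W^0(c)^2+2\delta W^0(c)\,(Qu_1)(-z_c)+U_2(-z_c)\big].$$

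It follows that $\delta^2\Psi=\Xi(\Theta)+\text{constant}$, where $\Xi$ is a linear functional with rational coefficients on the polynomials of degree less than $4K$. Neither $\Xi$ nor the constant depends on $\chi$. We show in Appendix 2 that

$$\Xi(\Theta)=\sum_h\rho_h\Theta(s_h),\qquad \sum_h|\rho_h|\le2^{O(K)}. \tag{4.10}$$

Put $r_h=\rho_h\,(Q^2G^3/D)(s_h)$, and collect the constants into $y_0$. By (4.9), the left side of (4.8) is at most $2^{O(K)}\delta^3$. It suffices to take $\delta=2^{-c_1K}$, with $c_1$ a sufficiently large integer. Every step is rational linear algebra of polynomial size. □

### 4.3. Proof of Theorem 2.3

*Problem F.* Use the imaginary points in Proposition 4.3. Since $T(s^*)=T(s)^*$, the terms with indices $\pm h$ can be combined. The sum in (4.8) then becomes the response (2.3), with $F\equiv1$, $\omega_0=1/(2K)$, $N=2K$ and $t=0$.

*Problem S.* Use the real points $s_h\in[-1/2,0)$, and let

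$$F(s)=\frac s{s+2}\sum_h\frac{\varphi_h}{s-s_h},\qquad \varphi_h=r_h(s_h+2)e^{-s_ht}.$$

This prefilter is stable and strictly proper. Move the inversion contour for $FT/s$ to $\operatorname{Re}s=-1$. The residues sum to $\sum r_hT(s_h)$. On the new contour, $|T|\le1$ and $|(s+2)(s-s_h)|\ge(1+|\operatorname{Im}s|^2)/2$. Hence

$$\Big|y-\sum_hr_hT(s_h)\Big|\le e^{-t}\sum_h|\varphi_h|\le2e^{-t/2}\sum_h|r_h|.$$

An integer $t=O(K)$ makes this at most $\delta^2/16$. The same contour calculation shows that perturbing the $\varphi_h$ changes $y$ by at most twice the sum of the moduli of the perturbations. We may thus round them to rationals of $O(K)$ digits, at a further cost of $\delta^2/16$.

*Scaling.* In both problems, (4.6) and (4.8) now give

$$\psi\ge y_0-\tfrac12\delta^2\ \text{ if $\Gamma$ is 3-colorable},\qquad \psi\le y_0-\tfrac34\delta^2\ \text{ otherwise}.$$

Multiply the $r_h$ in Problem F, or the prefilter in Problem S, by $2^{-c_2K}$. For a sufficiently large integer $c_2$, Assumption 2.2 holds with $M=2$ and $\Lambda=1$. In Problem S we can ensure at the same time that $|F|\le1/(1+\omega)$ and $|F'|\le1$ on the imaginary axis. Cauchy's estimate gives $|T'|\le1$ there, so $B=t+2$ is admissible.

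An approximation of $\psi$ to within $\varepsilon=2^{-c_2K}\delta^2/16$ now decides whether $\Gamma$ is 3-colorable. The reduction takes polynomial time, which proves NP-hardness. Moreover,

$$n+\log^2(1/\varepsilon)=O(m)+O(K^2)=O(m).$$

For sufficiently small $c_*$, the running time in Theorem 2.3 would therefore contradict ETH. □

## 5. Conclusion

We have shown that the conservatism of harmonic-by-harmonic majorization can be reduced to any prescribed level without a search of the whole parameter box. Different frequency bands may still use different plants, provided that the choices in adjacent bands are consistent. For fixed damping and tolerance bounds, the exponent of the cost is $O(\log^2(n/\varepsilon))$, and under ETH this order is optimal.

These are worst case results. The constants have not been optimized, and the hard instances use narrow intervals and specially chosen inputs or prefilters. We have not determined the optimal dependence on $\zeta$, or the complexity when the tolerance bound $\tau$ is dropped.

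## Appendix 1: Selection of Prime Pairs

We use Lavrik's theorem [L1], as stated in [M1, Section 1], with modulus one. There are numbers $\mathfrak S(d)\ge2\prod_{p>2}(1-(p-1)^{-2})>1.3$, defined for even $d$, such that

$$\sum_{\substack{0<d\le X\\ d\text{ even}}}\Bigg|\sum_{\substack{p,\ p+d\ \text{prime}\\ p+d\le X}}\ln p\,\ln(p+d)-\mathfrak S(d)(X-d)\Bigg|=O\!\left(\frac{X^2}{\ln X}\right). \tag{A1.1}$$

The published statement also counts proper prime powers. Their total contribution is $O(X^{3/2}\ln^2X)$, which is absorbed in the error term.

**Proof of Lemma 4.1.** Apply (A1.1) with $X=3k$ and with $X=2k$. For all but $o(k)$ even $d\le k/2$, the inner sum, restricted to $2k<p+d\le3k$, is at least $k$. Call these $d$ *good*. Each good $d$ is the difference of at least $k/\ln^2(3k)$ pairs of primes in $(k,3k]$.

Call a prime *saturated* once it has been used $\lceil c_0\log k\rceil$ times. Run through the even $d\le k/2$, and assign to each a pair of unsaturated primes in $(k,3k]$ with difference $d$, if there is one. Let $\mathcal D$ be the set of $d$ that receive a pair.

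At the end, at most $k/(2c_0\log k)$ primes are saturated. Each belongs to $O(k/\log k)$ pairs of primes in $(k,3k]$. If a good $d$ is not in $\mathcal D$, then every pair with difference $d$ contains a saturated prime. The number $u$ of such $d$ therefore satisfies

$$\frac{uk}{\ln^2(3k)}=O\!\left(\frac{k^2}{c_0\log^2k}\right).$$

For $c_0$ sufficiently large, $u\le k/200$. The differences that are not good number at most $k/200$ when $k$ is large. □

## Appendix 2: Bounds on the Interpolation Weights

**Proof of (4.10).** Let $\Theta$ be any polynomial of degree less than $4K$, and put $\|\Theta\|=\max_{|s|\le6}|\Theta(s)|$. Write $\Theta=GU_1-U_2$, with $\deg U_1,\deg U_2<2K$. The zeros of $G$ lie in $|s|\le4$, and $|G|\ge1$ on $|s|=6$. For $|s|\le5$,

$$U_1(s)=\frac1{2\pi j}\oint_{|z|=6}\frac{\Theta(z)}{G(z)(z-s)}\,dz.$$

Hence $U_1$ and $U_2$ are bounded by $2^{O(K)}\|\Theta\|$ on $|s|\le5$.

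The partial fraction coefficients of $(U_1-\frac12U_2)/Q^2$ are contour integrals over the circles $|s+z_c|=1/(2K)$. On such a circle, $|s+z_{c'}|\ge|c-c'|/(2K)$ for $c'\ne c$. By (4.5), $|Q|\ge2^{-O(K)}$ there. These coefficients are thus also bounded by $2^{O(K)}\|\Theta\|$.

The functional $\Xi$ is a linear combination of these coefficients and of the values $U_2(-z_c)$, where $z_c<4$. Its weights have modulus $2^{O(K)}$, uniformly in $\delta\le1$. Therefore $|\Xi(\Theta)|\le2^{O(K)}\|\Theta\|$.

Finally, choose $4K$ consecutive points $s_h$. They are equally spaced in the unit disc, with spacing at least $1/(8K)$. With $q=4K-1$, the Lagrange polynomial of the $i$th point, $0\le i\le q$, has norm at most

$$\frac{(56K)^q}{i!\,(q-i)!}\le\frac{(112K)^q}{q!}=2^{O(K)}.$$

Let $\rho_h$ be the value of $\Xi$ on the Lagrange polynomial of $s_h$, and let $\rho_h=0$ if $s_h$ was not chosen. This gives (4.10), with real $\rho_h$ when the points are real. □
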